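# Computing small Hermite submatrices of a structured polynomial matrix in subquadratic time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a nonsingular $n\times n$ matrix over $\mathbb K[x]$, given by displacement generators of degree at most $d$. Berthomieu, Neiger and Passe showed how to compute the leading principal $m\times m$ submatrix of its Hermite normal form. When $\det(M)$ has degree of order $nd$, their cost is quadratic in $n$, even for $m=1$. They left open whether Villard's subquadratic approach to generic resultants extends to this problem. We give a Las Vegas algorithm which, for bounded displacement rank, uses $\tilde O(n^{2-1/\omega}d+m^\omega nd)$ field operations, where $\omega$ is the exponent of matrix multiplication. It needs no genericity assumption; a small finite field is replaced by an extension of logarithmic degree. As an application, the minimal polynomial of any Toeplitz-like matrix of bounded displacement rank is found by a Monte Carlo algorithm in $\tilde O(n^{2-1/\omega})$ operations.

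**Keywords.** Hermite normal form; displacement rank; rational interpolation.

## 1 Introduction

Several elimination problems in two variables amount to triangularizing a matrix over $\mathbb K[x]$. Under mild hypotheses, the lexicographic Gröbner basis of a bivariate ideal can be read from the Hermite normal form (HNF) of a Sylvester matrix [12] or of a block-Toeplitz matrix [2, Sec. 4]. The HNF of an arbitrary nonsingular $n\times n$ matrix of degree $d$ is found in $\tilde O(n^\omega d)$ operations in $\mathbb K$ [11]. Here $2<\omega\le 3$ is a feasible exponent for matrix multiplication, and $\omega<2.372$ is allowed [1]. This bound ignores two features of such applications: the matrix has small displacement rank $\alpha$, and a small leading $m\times m$ block of the HNF often suffices.

Berthomieu, Neiger and Passe [2, Thm. 1.1] exploit both. Suppose the generators have degree at most $d$, let $D\ge\deg\det(M)$ and $\bar D\ge\deg\operatorname{adj}(M)$, and put $\Delta=D+\bar D+1$. Their Las Vegas algorithm computes the block in
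$$\tilde O\big(\lceil m/\alpha\rceil\alpha^{\omega-1}n\Delta+m^{\omega-1}nD+\alpha nd\big)\tag{1}$$
operations, by solving a structured system of size $n$ at each of $\Delta$ points. Typically $\Delta$ has order $nd$. The cost is then quadratic in $n$, even under the hypotheses on the HNF for which [2] refines (1).

Subquadratic bounds exist for related problems. Villard [17] computes the determinant of a *generic* Sylvester matrix in $\tilde O(n^{2-1/\omega}d)$ operations, and [16] lowers the exponent to $1.458$ when $d\in O(n^{1/3})$. Karpman, Pernet, Signargout and Villard [9] reach $\tilde O(n^{2-1/\omega})$ for the characteristic polynomial of a *generic* Toeplitz-like matrix. Without genericity, they obtain the minimal polynomial by a Monte Carlo algorithm with exponent about $1.851$. For Sylvester matrices over finite fields, the largest invariant factor has almost linear Monte Carlo bit complexity [18]. Whether Villard's approach extends to the HNF of structured matrices is left open in [2, Sec. 1].

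In this article we reach Villard's exponent for small blocks of the HNF of every nonsingular matrix of bounded displacement rank. Definitions are in Section 2.1.

**Theorem 1.1.** *Algorithm* HermiteBlock *takes as input $m\in\{1,\dots,n\}$ and displacement generators $S,T\in\mathbb K[x]^{n\times\alpha}$ for $M\in\mathbb K[x]^{n\times n}$, with $\alpha\le n$ and degree at most $d$, where $d\ge1$. It uses*
$$\tilde O\big(\alpha^{\omega-1+2/\omega}\,n^{2-1/\omega}d+(\alpha^\omega m^2+m^\omega)\,nd\big)\tag{2}$$
*operations in $\mathbb K$ and draws elements from a finite set $\mathcal S\subseteq\mathbb K$ with $\#\mathcal S\ge(2nd)^c$, for an absolute constant $c$. If $M$ is singular, it returns* Fail. *Otherwise it returns* Fail *with probability at most $1/2$, and any other output is the leading principal $m\times m$ submatrix of the HNF of $M$.*

If $\mathbb K$ is too small, an extension of degree $O(\log(2nd))$ changes neither the HNF nor the bound (2).

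When $D$ and $\bar D$ have order $nd$, the bound (1) is $\tilde O(\max(\alpha,m)^{\omega-1}n^2d)$, and the comparison is as follows.

- For bounded $\alpha$ and $m$, the cost drops from $\tilde O(n^2d)$ to $\tilde O(n^{1.579}d)$, or to $\tilde O(n^{5/3}d)$ with classical matrix multiplication.
- For bounded $\alpha$, the bound (2) is never larger than (1), whatever $m$ is.
- For any fixed $\epsilon>0$, (2) is polynomially smaller than (1) when $\max(\alpha,m)\le n^{1/3-\epsilon}$. If $\omega<5/2$, this covers the whole range where (1) beats the dense bound.

The algorithm of [2] can remain preferable when $\Delta$ is much smaller than $nd$, or when $m$ is large and its special hypotheses hold. We also claim no improvement on [16, 18] for the Sylvester problems treated there.

The case $m=1$ has the following consequence, which lowers the non-generic exponent of [9] from $1.851$ to $1.579$.

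**Theorem 1.2.** *Let $M$ be nonsingular and given as in Theorem 1.1. A Monte Carlo algorithm finds its largest invariant factor, with probability at least $1/2$, in $\tilde O(\alpha^{\omega-1+2/\omega}n^{2-1/\omega}d)$ operations. In particular, it finds the minimal polynomial of any $n\times n$ Toeplitz-like matrix of bounded displacement rank in $\tilde O(n^{2-1/\omega})$ operations.*

Villard reconstructs an $s\times s$ corner of $M^{-1}$ from $O(nd/s)$ terms of its expansion. This needs all rows of a minimal denominator to have degree $O(nd/s)$, which is where genericity enters. We keep his balance of costs, but ask for only $O(\alpha)$ relations of small degree. These always exist. They define a plane curve, and computing modulo this curve replaces a system of size $n$ by one of size $O(\alpha s)$ at each evaluation point.

We use several known ideas. The link between displacement structure and rational interpolation is classical [5, 15]; see also [10]. The analysis of our projections uses an observation of Flanders [3]. Our reduction modulo a curve is related to the "reshapers" of [14] and to amortized multipoint evaluation [6]. The passage from $M^{-1}$ to the HNF through relation bases comes from [2].

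*Outline.* Section 2 turns the input into an interpolation module. Section 3 finds elements of small degree in it, and Section 4 uses them to evaluate quickly at many points. Section 5 computes and certifies the HNF block, proving Theorem 1.1. Section 6 proves Theorem 1.2.

## 2 From displacement generators to an interpolation module

### 2.1 Preliminaries: conventions and tools

As in [2], $Z_0$ is the $n\times n$ down-shift matrix and $Z_1$ is the cyclic down-shift. The generators represent $M$ through $Z_0M-MZ_1^{\mathsf T}=ST^{\mathsf T}$. This operator is $\mathbb K$-linear and invertible, so $\deg M\le 2d$. Any row or column of $M$ can be computed in $\tilde O(\alpha nd)$ operations [15].

The HNF is the lower triangular normal form for the row span. By triangularity, its leading $m\times m$ block is the HNF basis of
$$\mathcal M=\{p\in\mathbb K[x]^{1\times m}\mid [\,p\;\;0\,]M^{-1}\text{ is polynomial}\}.$$

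A matrix over $\mathbb K(x)[y]$ is *integral* if its entries lie in $\mathbb K[x,y]$. Its *denominator* is the monic polynomial of least degree in $\mathbb K[x]$ that makes it integral. The *content* of an integral matrix is the gcd in $\mathbb K[x]$ of all its $y$-coefficients. A square matrix is *monic of degree $k$* if it equals $y^kI$ plus terms of lower $y$-degree.

We use fast univariate arithmetic, including multipoint evaluation, interpolation, gcd and rational reconstruction [4]. We also use three deterministic algorithms.

- **(T1)** Given points $z\in\mathbb K$ and matrices $F_z$ over $\mathbb K$ with $r$ rows and $r'$ columns in total, the Popov basis of $\{p\in\mathbb K[y]^{1\times r}\mid p(z)F_z=0\text{ for all }z\}$ costs $\tilde O(r^{\omega-1}(r+r'))$ [7, Thm. 1.3]. The multiples of its rows by powers of $y$ that have degree at most $t$ form a $\mathbb K$-basis of the solutions of degree at most $t$.
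- **(T2)** The Popov form of an $r\times2r$ polynomial matrix of degree at most $t$ costs $\tilde O(r^\omega t)$ [13].
- **(T3)** Given $\mu\in\mathbb K[x]$ and $F\in\mathbb K[x]^{m\times m}$ of degree at most $t$, the HNF basis of $\{p\mid pF=0\bmod\mu\}$ costs $\tilde O(m^\omega t)$ [2, Prop. 3.1].

A *random element* of a $\mathbb K$-space is a combination of a basis with independent coefficients drawn from $\mathcal S$. "With high probability" (w.h.p.) means outside a union of $(2nd)^{O(1)}$ bad events. Each bad event is the vanishing, at random elements of $\mathcal S$, of a nonzero polynomial of degree $(2nd)^{O(1)}$ over a field containing $\mathbb K$; the polynomial may depend on earlier draws. By the Schwartz–Zippel lemma, the union has probability at most $(2nd)^{O(1)}/\#\mathcal S$.

Until Section 5.3, assume $\alpha\le\sqrt n$ and $\det(M)\ne0$, and set
$$k=\lceil n/\alpha\rceil,\quad w=\lceil m/\alpha\rceil,\quad\beta=7\alpha,\quad e=2d,\quad\delta=\beta ke\in O(nd).$$

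### 2.2 Changing the displacement operator

Split $\{0,\dots,n-1\}$ into at most $\alpha$ intervals of length at most $k$. Fix $2k$ distinct *nodes* $a_0,\dots,a_{k-1},b_0,\dots,b_{k-1}\in\mathbb K$.

Define block diagonal matrices $C_a,V_a,D_a$ with one block per interval. For an interval of length $l$, the blocks are the companion matrix of $\prod_{i<l}(y-a_i)$, the matrix $(a_i^j)_{i,j<l}$, and $\operatorname{diag}(a_0,\dots,a_{l-1})$. Thus $V_aC_a=D_aV_a$. Define $C_b,V_b,D_b$ likewise, and put $\bar M=V_aMV_b^{\mathsf T}$.

Both $C_a-Z_0$ and $C_b-Z_1$ have at most $\alpha$ nonzero columns, and
$$C_aM-MC_b^{\mathsf T}=ST^{\mathsf T}+(C_a-Z_0)M-M(C_b-Z_1)^{\mathsf T}.$$
So, from at most $\alpha$ rows and $\alpha$ columns of $M$, we get $\bar S,\bar T$ of degree at most $e$, with at most $3\alpha$ columns, such that
$$D_a\bar M-\bar MD_b=\bar S\bar T^{\mathsf T}.\tag{3}$$

Let $X$ be formed by the first $m$ rows of $V_b^{\mathsf T}$. Then $p\in\mathcal M$ if and only if $pX\bar M^{-1}$ is polynomial. Within an interval, $X_{j+1,*}=X_{j*}D_b$. Cutting $\{0,\dots,m-1\}$ at the starts of the intervals and at the multiples of $w$ gives at most $2\alpha$ pieces, each of length at most $w$.

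Append to both $\bar S$ and $\bar T$ the indicator vectors of the intervals. Append also to $\bar T$ the transposed rows of $X$ that start the pieces. Match every new column with a zero column in the other generator, so that (3) is preserved, and pad with zeros to $\beta$ columns. There is now a matrix $Y=\sum_{i<w}Y_iy^i\in\mathbb K[y]^{m\times\beta}$, with one monomial in each row, such that
$$X=\sum_iY_i\bar T^{\mathsf T}D_b^i.\tag{4}$$

Let $\bar S_i$ consist of the rows of $\bar S$ at which $D_a$ has the entry $a_i$, and define $\bar T_i$ similarly with $b_i$. Up to a column permutation, $\bar S_i=[\,I\;\;S'\,]$. Its row span is therefore the left kernel of $F_{a_i}=\left[\begin{smallmatrix}-S'\\I\end{smallmatrix}\right]$, with rows permuted accordingly. Put $F_{b_i}=\bar T_i^{\mathsf T}$.

Each $F_z$ has degree at most $e$. If $n_z$ is its number of columns, it contains an $n_z\times n_z$ identity submatrix. Moreover $n_{a_i}+n_{b_i}=\beta$. All these data cost $\tilde O(\alpha^2nd)$.

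### 2.3 The module and its monic basis

Define
$$\mathcal E=\{\phi\in\mathbb K(x)[y]^{1\times\beta}\mid\phi|_{y=z}\,F_z=0\text{ for every node }z\}.$$
For $\xi\in\mathbb K$, define $\mathcal E_\xi\subseteq\mathbb K[y]^{1\times\beta}$ in the same way from the matrices $F_z(\xi)$. Put $a=\prod_i(y-a_i)$ and $\theta=\prod_z(y-z)^{n_z}$.

**Lemma 2.1.** *The following holds for $\mathcal E$ over $\mathbb K(x)$. It also holds for $\mathcal E_\xi$ over $\mathbb K$, after evaluating all data at $x=\xi$.*

1. *The elements of $\mathcal E$ are the vectors $\phi=a\,(q+u(yI-D_a)^{-1}\bar S)$, where $q=\sum_iq_iy^i$ and $u\bar M=\sum_iq_i\bar T^{\mathsf T}D_b^i$.*
2. *$\mathcal E$ contains the rows of a monic matrix $\Theta$ of degree $k$ if and only if $\bar M$ is invertible. In that case $\Theta$ is unique, it is a basis of $\mathcal E$, $\det\Theta=\theta$, and*
$$\Theta=a\,\big(I+\bar T^{\mathsf T}\bar M^{-1}(yI-D_a)^{-1}\bar S\big),\qquad a\,\Theta^{-1}=I-\bar T^{\mathsf T}(yI-D_b)^{-1}\bar M^{-1}\bar S.\tag{5}$$

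*Proof.* By partial fractions, the conditions at the $a_i$ say that $\phi$ has the stated form for some $q$ and $u$. Suppose the $j$th diagonal entry of $D_b$ is $b$. Then (3) gives $(bI-D_a)^{-1}\bar S(\bar T_{j*})^{\mathsf T}=-\bar M_{*j}$. The corresponding condition at $b$ therefore reads $u\bar M_{*j}=q(b)(\bar T_{j*})^{\mathsf T}$. This proves the first item.

If $\bar M$ is invertible, taking $q=I$ gives $\Theta$. Since $q=0$ forces $u=0$, no nonzero element of $\mathcal E$ has degree less than $k$. Hence $\Theta$ is unique, and division by $\Theta$ shows that it is a basis.

Conversely, suppose a monic $\Theta$ exists. Then every $q$ is the quotient by $a$ of some $p\Theta$. So the row span of $\bar M$ contains the rows of all $\bar T^{\mathsf T}D_b^i$. These span the whole space, because of the indicator columns.

Since $\Theta(z)F_z=0$ and $F_z$ has rank $n_z$, the polynomial $\theta$ divides $\det\Theta$. Both are monic of degree $\beta k$, so they are equal. Finally, (3) implies
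$$(yI-D_b)\bar M^{-1}-\bar M^{-1}(yI-D_a)=\bar M^{-1}\bar S\bar T^{\mathsf T}\bar M^{-1},$$
and the second formula in (5) follows by multiplying out. ∎

Let $\Pi\in\mathbb K(x)[y]^{m\times\beta}$ be the polynomial part, in $y$, of $Ya\Theta^{-1}$. It has $y$-degree less than $w$.

**Lemma 2.2.** *A vector $p\in\mathbb K[x]^{1\times m}$ lies in $\mathcal M$ if and only if $p\Pi\Theta$ is integral. The products of $\Theta$, $\Pi$ and $\Pi\Theta$ by $\det(M)$ are integral, of $x$-degree at most $\delta$.*

*Proof.* The quotient of $\Pi\Theta$ by $a$ is $Y$. So Lemma 2.1 and (4) give
$$\Pi\Theta=a\,(Y+X\bar M^{-1}(yI-D_a)^{-1}\bar S).$$
If $pX\bar M^{-1}$ is polynomial, then $p\Pi\Theta$ is integral. The converse holds because each $\bar S_i$ contains an identity matrix: up to nonzero constants, the entries of $pX\bar M^{-1}$ appear in the values of $p\Pi\Theta$ at the $a_i$. The degree bounds follow from this formula, from (5), and from $(n+1)e\le\delta$. ∎

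By (T1), the Popov basis of $\mathcal E_\xi$ costs $\tilde O(\beta^\omega k)$. It is monic of degree $k$ exactly when $\det M(\xi)\ne0$, and it is then $\Theta(\xi,y)$. We will compute it at only $\tilde O(\delta/s)$ points, for a parameter $s\in\{1,\dots,k\}$. Most of our steps will fit in the budget
$$\mathsf C=\beta^\omega\,(k/s+s^{\omega-1}+\beta s)\,\delta.$$

## 3 Interpolants of small degree

Let $\mathcal L(t,s)$ be the $\mathbb K$-space of integral $\phi\in\mathcal E$ with $\deg_x\phi\le t$ and $\deg_y\phi\le k+s$. Let $\ell(t,s)$ be its dimension. Each such $\phi$ equals $p\Theta$ with $\deg_yp\le s$, and $\ell(t,-1)=0$.

### 3.1 Existence of frames

**Lemma 3.1.** *For all $t,s\ge0$,*
$$\ell(t,s)\ge\beta(s+1)(t+1)-\delta,$$
$$\ell(t,s)-\ell(t,s-1)\le\beta(t+1),\qquad\ell(t+1,s)-\ell(t,s)\le\beta(s+1).$$

*Proof.* There are $\beta(k+s+1)(t+1)$ unknown coefficients and at most $\beta k(t+e+1)$ equations, which gives the first bound. For the second, take the coefficient of $y^{k+s}$. For the third, note that vectors whose coefficients of $x^{t+1}$ are $\mathbb K$-independent are $\mathbb K(x)$-independent. The space $\mathcal L(t+1,s)$ lies in a $\mathbb K(x)$-space of dimension $\beta(s+1)$. ∎

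For $p$ of $y$-degree at most $s$, write $p(z)$ for its value at $y=z$, and $p(\infty)$ for its coefficient of $y^s$.

**Lemma 3.2.** *Let $1\le j\le\beta$ and $t\ge2\delta/(js)$, and let $z$ be a node or $\infty$. The vectors $p(z)$, for $p\Theta\in\mathcal L(t,s)$, span a $\mathbb K(x)$-space of dimension greater than $\beta-j$.*

*Proof.* By Lemma 3.1, some $s'\in\{0,\dots,s\}$ satisfies
$$\ell(t,s')-\ell(t,s'-1)\ge\beta(t+1)-\delta/(s+1).$$
If $z$ is a node, map $\phi=p\Theta\in\mathcal L(t,s')$ to
$$[\,\phi(z)\;\;\;\partial_y\phi(z)F_z\,]=p(z)\,[\,\Theta(z)\;\;\;\partial_y\Theta(z)F_z\,].$$
The kernel lies in $(y-z)\mathcal L(t,s'-1)$. If $z=\infty$, map $\phi$ to its coefficient of $y^{k+s'}$, which is $(y^{s-s'}p)(\infty)$. The kernel is then $\mathcal L(t,s'-1)$.

In both cases the image consists of polynomial vectors of degree at most $t+e$. If the claim failed, the image would have rank at most $\beta-j$ over $\mathbb K(x)$. Projecting it injectively on at most $\beta-j$ coordinates would give
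$$\beta(t+1)-\delta/(s+1)\le(\beta-j)(t+e+1).$$
Then $j(t+1)\le\beta e+\delta/(s+1)\le2\delta/s$, a contradiction. ∎

For $1\le j\le\beta$, set $t_j=\lceil2\delta/(2^{\lfloor\log_2j\rfloor}s)\rceil$, and put $\tau=\sum_jt_j$. Then $t_j\ge e$ and $\tau\in\tilde O(\delta/s)$.

A *frame* is a $\beta\times\beta$ matrix $\Phi=P\Theta$ whose $j$th row lies in $\mathcal L(t_j,s)$, and such that $P(z)$ is nonsingular at every node and at $\infty$. Its *curve* is
$$f=\det P=\det(\Phi)/\theta\in\mathbb K[x,y],\qquad\deg_xf\le\tau,\quad\deg_yf=\beta s.$$

Random rows form a frame w.h.p. Indeed, for each $z$, Lemma 3.2 lets us choose rows $\beta,\beta-1,\dots,1$ in turn with independent values at $z$. So $\det P(z)$ is a nonzero polynomial in the random coefficients.

### 3.2 Testing by random projections

Fix $t\ge e$ and $3t+2$ distinct points $\xi$ with $\det M(\xi)\ne0$. Put $A=\prod_\xi(x-\xi)$. Let $\mathcal C$ be the space of *candidates*: integral vectors $\phi$ with $\deg_x\phi<3t+2$, $\deg_y\phi\le k+s$, and $\phi(\xi,y)\in\mathcal E_\xi$ at all these points. It contains $\mathcal L(t,s)$ and has dimension $\beta(s+1)(3t+2)$.

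We will use the following remark:
$$\text{if }\psi\text{ is integral, }\deg_x\psi\le2t,\text{ and }\psi(\xi,y)\in\mathcal E_\xi\text{ for all }\xi,\text{ then }\psi\in\mathcal E.\tag{6}$$
Indeed, $\psi(z)F_z$ has degree at most $3t$ and vanishes at $3t+2$ points.

A *test* is a $\mathbb K[x]$-linear form $\lambda$ on the integral vectors of $y$-degree at most $k+2s$, whose coefficients in the monomial basis have degree at most $t$. A candidate $\phi$ *passes* if $\lambda(y^i\phi)\operatorname{rem}A$ has degree at most $2t$ for $0\le i\le s$. Every element of $\mathcal L(t,s)$ passes. The next lemma replaces the genericity assumption.

**Lemma 3.3.** *Let $\mathcal L(t,s)\subseteq\mathcal V\subseteq\mathcal C$ be a subspace, and let $\mathcal V'$ consist of its elements that pass a random test. Then w.h.p.*
$$\dim\mathcal V'-\ell(t,s)\le4\beta\,(\dim\mathcal V-\dim\mathcal V').$$

*Proof.* Let $\mathcal Q$ be the space of $r\in\mathbb K[x,y]$ with $\deg_xr\le t$ and $\deg_yr\le s$. Define a pairing on $\mathcal V\times\mathcal Q$ by
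$$\langle\phi,r\rangle_\lambda=\text{coefficient of }x^{3t+1}\text{ in }\lambda(r\phi)\operatorname{rem}A.$$
For $h\in\mathbb K[x]$, the remainder $h\operatorname{rem}A$ has degree at most $2t$ if and only if $x^ih\operatorname{rem}A$ has no term $x^{3t+1}$ for $0\le i\le t$. Thus $\mathcal V'$ is the left kernel of the pairing. Let $\mathcal Q'$ be its right kernel and let $\rho=\dim\mathcal V-\dim\mathcal V'$ be its rank.

W.h.p., $\rho$ is the rank obtained when the coefficients of $\lambda$ are indeterminates. Then $\langle\mathcal V',\mathcal Q'\rangle_{\lambda'}=0$ for *every* test $\lambda'$. Otherwise, in suitable bases, a minor of order $\rho+1$ of the pairing for $\lambda+\epsilon\lambda'$ would have a nonzero term in $\epsilon$; this is Flanders' argument [3].

Take for $\lambda'$ the coordinate forms multiplied by $1,x,\dots,x^t$. We find that, for $\phi\in\mathcal V'$ and $r\in\mathcal Q'$, the vector $\psi_r=r\phi\operatorname{rem}A$ has $x$-degree at most $2t$. By (6), it lies in $\mathcal E$.

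If $\mathcal Q'=0$, then $\rho=(t+1)(s+1)$ and $\dim\mathcal C\le3\beta\rho$, so we are done. Otherwise let $g$ be the gcd of $\mathcal Q'$ in $\mathbb K[x,y]$. Write $t-t_0$ and $s-s_0$ for the largest $x$-degree and $y$-degree of the quotients $r/g$. Then $\deg_xg\le t_0$, and $\dim\mathcal Q'\le(t-t_0+1)(s-s_0+1)$. Hence
$$\rho\ge t_0(s+1),\qquad\rho\ge s_0(t+1).$$

For $r,r'\in\mathcal Q'$, the vectors $r'\psi_r$ and $r\psi_{r'}$ agree modulo $A$ and have $x$-degree at most $3t$. They are therefore equal. So $\hat\phi=g\psi_r/r$ does not depend on the nonzero $r\in\mathcal Q'$.

The vector $\hat\phi$ is integral, by unique factorization. It lies in $\mathcal E$, because $g$ is a $\mathbb K(x)[y]$-combination of elements of $\mathcal Q'$. Choosing $r/g$ of largest degree in each variable gives $\hat\phi\in\mathcal L(t+t_0,s+s_0)$.

The map $\phi\mapsto\hat\phi$ is linear. If $\hat\phi=0$, then $\phi(\xi,y)=0$ at every point $\xi$ for which $x-\xi$ does not divide $g$. So the kernel has dimension at most $t_0\beta(s+1)\le\beta\rho$. Lemma 3.1 now gives
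$$\dim\mathcal V'\le\beta\rho+\ell(t,s)+\beta s_0(t+1)+\beta t_0(s+s_0+1)\le\ell(t,s)+4\beta\rho.\qquad∎$$

Each random test thus divides $\dim\mathcal V-\ell(t,s)$ by at least $1+1/(4\beta)$. After $\nu=\lceil(4\beta+1)\ln(2\dim\mathcal C)\rceil\in\tilde O(\beta)$ tests, the surviving candidates form exactly $\mathcal L(t,s)$, w.h.p.

### 3.3 Computing a frame

For a candidate $\phi$, write $\phi(\xi,y)=p_\xi\Theta(\xi,y)$, and view $p_\xi$ as a vector of $\beta(s+1)$ coefficients. Let $v$ be the vector over $\mathbb K[x]$ of the coefficients of $y^k,\dots,y^{k+s}$ in $\phi$. Then $v(\xi)=p_\xi U_\xi$ for a unit triangular matrix $U_\xi$. The values at $\xi$ of the $\nu(s+1)$ polynomials $\lambda(y^i\phi)$ form a vector $p_\xi W_\xi$, for a matrix $W_\xi$ that does not depend on $\phi$.

> **Algorithm 1** SmallInterpolants$(t)$
>
> 1. Draw $3t+2$ points $\xi$ and compute the Popov bases of the $\mathcal E_\xi$. Return Fail if two points coincide or a basis is not monic of degree $k$.
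> 2. Draw $\nu$ tests and build the matrices $U_\xi$ and $W_\xi$.
> 3. Compute the Popov basis of the $\mathbb K[x]$-module of pairs $(v,v')$ with $v(\xi)U_\xi^{-1}W_\xi=v'(\xi)$ for all $\xi$. Draw $\beta$ random elements from its subspace of degree at most $2t$.
> 4. Interpolate the $\beta$ corresponding candidates. Return Fail if one has $x$-degree greater than $t$; otherwise return them.

**Proposition 3.4.** *A Las Vegas algorithm computes a frame and its curve in $\tilde O(\mathsf C)$ operations, and succeeds w.h.p.*

*Proof.* By (6), the vectors returned by Algorithm 1 lie in $\mathcal L(t,s)$. By Lemma 3.3, w.h.p. the subspace in Step 3 corresponds exactly to $\mathcal L(t,s)$, and the output consists of random elements of it.

At one point, Step 1 costs $\tilde O(\beta^\omega k)$. The entries of $W_\xi$ are values of the tests on the rows of $y^i\Theta(\xi,y)$ for $i\le2s$. They are coefficients of the product of $\Theta(\xi,y)$ by a $\beta\times\nu$ matrix of degree at most $k+2s$, which also costs $\tilde O(\beta^\omega k)$. Forming $U_\xi^{-1}W_\xi$ costs $\tilde O((\beta s)^\omega)$.

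Step 3 is an instance of (T1) in dimension $\tilde O(\beta s)$ with $\tilde O(\beta st)$ conditions. Step 4 uses one triangular solve and one product by $\Theta(\xi,y)$ per point. Algorithm 1 therefore costs $\tilde O(\beta^\omega(k+s^\omega)t)$.

Call it for the $O(\log\beta)$ distinct values of $t_j$, all in $O(\delta/s)$, to get the rows of $\Phi$. Interpolate $f=\det(\Phi)/\theta$ on a $(\tau+1)\times(\beta s+1)$ grid avoiding the nodes. Check that $\deg_yf=\beta s$ and that $f(x,z)\ne0$ at every node. These last steps cost $\tilde O(\beta^2k\tau+\beta^{\omega+1}s\tau)$. ∎

## 4 Evaluating modulo the curve of a frame

We want $P(\xi,y)$ at $\tilde O(\delta)$ points. We cannot even write down $\Phi(\xi,y)$ at all of them, since its degree exceeds $k$. It will suffice to know it modulo $f(\xi,y)$.

In Sections 4.1 and 4.2, $f\in\mathbb K[x,y]$ is any polynomial with $\deg_yf=\sigma\ge1$ and $\deg_xf\le\tau$, where $\tau\ge1$. It may be reducible, non-reduced or inseparable. Remainders are taken in $\mathbb K(x)[y]$.

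### 4.1 Multipliers

A *multiplier* is a polynomial $g\in\mathbb K(x)[y]$ of $y$-degree less than $\sigma$ such that, in the expansion $g/f=\sum_{i\ge0}c_iy^{-i-1}$, the coefficients $c_0,\dots,c_{2\sigma-1}$ are polynomials of degree at most $4\tau$.

Write $f=\sum_jf^{(j)}y^j$. Multipliers correspond to the solutions of degree at most $4\tau$ of
$$\sum_jf^{(j)}c_{i+j}=0\qquad(0\le i<\sigma).$$
It is enough to impose these equations at $5\tau+1$ points. So (T1) gives a random multiplier in $\tilde O(\sigma^\omega\tau)$ operations.

**Lemma 4.1.** *Let $g$ be a multiplier, and let $h$ be integral with $\deg_xh\le\tau$ and $\deg_yh<(j+1)\sigma$. Then $g^jh\operatorname{rem}f$ is integral, of $x$-degree at most $(5j+1)\tau$.*

*Proof.* The polynomial $g$ is the polynomial part of $f\sum_{l<\sigma}c_ly^{-l-1}$, and
$$gy^i\operatorname{rem}f=gy^i-f\sum_{l<i}c_ly^{i-1-l}.$$
So these remainders are integral, of $x$-degree at most $5\tau$, for $0\le i<2\sigma$.

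The case $j=0$ is clear. For $j\ge1$, write $h=h_0+y^\sigma h_1$ with $\deg_yh_0<\sigma$. Then
$$g^jh\equiv g\,\big((g^{j-1}h_0\operatorname{rem}f)+y^\sigma(g^{j-1}h_1\operatorname{rem}f)\big)\bmod f.$$
The second factor has $y$-degree less than $2\sigma$, and we conclude by induction. ∎

To cancel $g^j$ later, we need $g$ to be invertible modulo a large part of $f$. Let $f_2$ be the product, with their multiplicities in $f$, of the irreducible factors of $f$ that have positive $y$-degree and divide $g$. Put $f_1=f/f_2$.

**Lemma 4.2.** *For a random multiplier, w.h.p. $\deg_yf_2\le\sigma/2$.*

*Proof.* Let $f_0$ be an irreducible factor of $f$, with $x$-degree $\tau_0$, $y$-degree $\sigma_0\ge1$ and multiplicity $\gamma$. The factors with $\tau_0>2\tau\sigma_0/\sigma$ have total $y$-degree at most $\sigma/2$, counting multiplicities. It is therefore enough to assume $\tau_0\le2\tau\sigma_0/\sigma$ and to find one multiplier not divisible by $f_0$.

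Consider sequences $c_0,\dots,c_{2\sigma-1}$ of degree at most $4\tau$ that satisfy the recurrence with characteristic polynomial $f_0$. There are $2\sigma(4\tau+1)$ unknowns and at most $(2\sigma-\sigma_0)(4\tau+\tau_0+1)$ equations. The difference is at least $\sigma_0(4\tau+1)-2\sigma\tau_0>0$. So a nonzero solution exists. It starts the expansion of a fraction $g_0/f_0$ with $g_0\ne0$ and $\deg_yg_0<\sigma_0$.

Write $f_0(y+\epsilon)=f_0+\epsilon^r\hat f+\cdots$ with $r\ge1$ and $\hat f\ne0$. Since $\deg_y\hat f<\sigma_0$, the polynomial $f_0$ does not divide $g_0\hat f$. Let $R$ be the coefficient of $\epsilon^{r(\gamma-1)}$ in $g_0(y+\epsilon)/f_0(y+\epsilon)$.

Expanding the geometric series shows that $R$ is $g_0(-\hat f)^{\gamma-1}/f_0^\gamma$ plus a fraction with denominator $f_0^{\gamma-1}$. Its reduced denominator in $\mathbb K(x)[y]$ is thus $f_0^\gamma$. On the other hand,
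$$R=\sum_{i\ge0}\binom{-i-1}{r(\gamma-1)}c_i\,y^{-i-1-r(\gamma-1)},$$
so its first $2\sigma$ coefficients are polynomials of degree at most $4\tau$. Hence $fR$ is a multiplier not divisible by $f_0$. ∎

### 4.2 Remainders at many points

> **Algorithm 2** Remainders$(f,(h_1,\dots,h_N),\Xi)$
>
> *Input:* integral polynomials $h_l$ with $\deg_xh_l\le\tau$ and $\deg_yh_l<\kappa$; a list $\Xi$ of $L$ points.
>
> *Output:* Fail, or all $h_l(\xi,y)\operatorname{rem}f(\xi,y)$ for $\xi\in\Xi$.
>
> 1. Draw a multiplier $g$ and compute $f_1,f_2$. Return Fail if $\deg_yf_2>\sigma/2$.
> 2. For the least $i\ge0$ with $2^i\sigma\ge\kappa$, compute all $g^{2^i}h_l\operatorname{rem}f$.
> 3. Return Fail if, for some $\xi\in\Xi$, the degree of $f(\xi,y)$ is less than $\sigma$, or $f_1(\xi,y)$ is not coprime with $(gf_2)(\xi,y)$.
> 4. Evaluate the results of Step 2 at each $\xi$, and divide by $g(\xi,y)^{2^i}$ modulo $f_1(\xi,y)$.
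> 5. If $\deg_yf_2>0$, call the algorithm on $f_2$ and combine the results by Chinese remaindering.

**Proposition 4.3.** *Algorithm 2 is correct and uses $\tilde O(\sigma^\omega\tau+N(\kappa+\sigma)\tau+N\sigma L)$ operations. If the points are random and all parameters are in $(2nd)^{O(1)}$, it succeeds w.h.p.*

*Proof.* The checks in Step 3 make Steps 4 and 5 valid. They fail only at roots of the leading coefficient of $f$ or of a nonzero resultant. Lemma 4.2 covers Step 1.

To compute $f_2$, start from the primitive part $f'$ of $\gcd(f,g)$, and replace $f'$ by $\gcd(f,f'^2)$ a total of $\lceil\log_2\sigma\rceil$ times. Each of these bivariate gcds costs $\tilde O(\sigma^2\tau)$, by evaluation at $O(\sigma\tau)$ points [4, Chaps. 6 and 11].

For Step 2, write $h^{[j]}=g^{2^j}h\operatorname{rem}f$ when $\deg_yh<2^j\sigma$. If $h=h'+y^{2^j\sigma}h''$ with $h',h''$ of $y$-degree less than $2^j\sigma$, then
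$$h^{[j+1]}=\big(g^{2^j}h'^{[j]}+(gy^\sigma)^{2^j}h''^{[j]}\big)\operatorname{rem}f.$$
By Lemma 4.1, the result is integral, of $x$-degree $O(2^j\tau)$. We obtain it by applying this formula at $O(2^j\tau)$ values of $x$ where the leading coefficient of $f$ is nonzero, and interpolating. The powers are computed by repeated squaring modulo the evaluated $f$. This costs $\tilde O(2^j\sigma\tau)$, and the base case $h^{[0]}$ is handled in the same way.

Each level of the binary splitting thus costs $\tilde O((\kappa+\sigma)\tau)$ per polynomial. Steps 3 to 5, without the recursive call, cost $\tilde O(N(\kappa+\sigma)\tau+N\sigma L)$. The recursion has depth $O(\log\sigma)$. ∎

### 4.3 Values of the cofactor $P$

**Proposition 4.4.** *Given a frame $\Phi=P\Theta$, its curve $f$, and $\tilde O(\delta)$ random points $\xi$, an algorithm using $\tilde O(\mathsf C)$ operations either returns* Fail, *or certifies that $\det M(\xi)\ne0$ at all points and returns all $P(\xi,y)$. It succeeds w.h.p.*

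*Proof.* Let $C=P(\infty)$, which is the coefficient of $y^{k+s}$ in $\Phi$. Compute the nonzero polynomial $\det(C)\prod_zf(x,z)$, where $z$ ranges over the nodes, in $\tilde O(\mathsf C)$ operations. Return Fail if it vanishes at one of the points.

Apply Algorithm 2 to the entries of $\Phi$, with $\sigma=\beta s$, $N=\beta^2$ and $\kappa=k+s+1$. At each point, use the remainders and (T2) to compute the column Popov basis $P'$ of the module generated by the columns of $[\,\Phi(\xi,y)\;\;f(\xi,y)I\,]$. This takes $\tilde O(\beta^{\omega+1}s)$ operations per point. Return Fail if $P'$ is not monic of degree $s$. The total cost is $\tilde O(\mathsf C)$.

Suppose all checks pass. Then $\Theta'=C(\xi)^{-1}P'^{-1}\Phi(\xi,y)$ is a monic polynomial matrix of degree $k$. Since $\det P'$ divides $f(\xi,y)^\beta$, the matrix $P'$ is invertible at the nodes. So the rows of $\Theta'$ lie in $\mathcal E_\xi$. By Lemma 2.1, $\det M(\xi)\ne0$ and $\Theta'=\Theta(\xi,y)$. Hence $P(\xi,y)=P'C(\xi)$.

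Conversely, suppose the first check passes and $\det M(\xi)\ne0$, which holds w.h.p. At $x=\xi$ we have $[\,\Phi\;\;fI\,]=P\,[\,\Theta\;\;\operatorname{adj}P\,]$. The last matrix has the coprime maximal minors $\theta$ and $f^{\beta-1}$, so its columns generate $\mathbb K[y]^\beta$. Therefore $P'=PC^{-1}$ at $x=\xi$, which is monic of degree $s$. ∎

## 5 Computing the submatrix of the HNF

### 5.1 A candidate from few columns

Draw $\eta_1,\dots,\eta_m\in\mathcal S$ and column vectors $v_1,\dots,v_m\in\mathcal S^\beta$. Let $G\in\mathbb K(x)^{m\times m}$ have columns $(\Pi\Theta)(x,\eta_j)\,v_j$. Define
$$\mathcal M'=\{p\in\mathbb K[x]^{1\times m}\mid pG\text{ is polynomial}\}.$$
The next lemma is a standard projection argument, as in [8].

**Lemma 5.1.** *Always $\mathcal M\subseteq\mathcal M'$, and equality holds w.h.p.*

*Proof.* Let $\mathcal N\subseteq(\mathbb K(x)/\mathbb K[x])^m$ be the $\mathbb K[x]$-module generated by the columns of the $y$-coefficients of $\Pi\Theta$. By Lemma 2.2, $p\in\mathcal M$ if and only if $p\mathcal N=0$. The columns of $G$ lie in $\mathcal N$, which gives the inclusion. For equality, it suffices that they generate $\mathcal N$.

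The module $\mathcal N$ is contained in $(\det(M)^{-1}\mathbb K[x]/\mathbb K[x])^m$, so it has $m$ generators. For each irreducible factor $\pi$ of $\det(M)$, the space $\mathcal N/\pi\mathcal N$ thus has dimension at most $m$ over $\mathbb K[x]/\langle\pi\rangle$. A nonzero linear form on this space, applied to column $j$ of $G$, is a nonzero polynomial in $(\eta_j,v_j)$ of degree at most $k+w$.

So w.h.p. each column leaves the span of the previous ones as long as that span is proper. The columns then span every $\mathcal N/\pi\mathcal N$, and they generate $\mathcal N$ by Nakayama's lemma. ∎

**Lemma 5.2.** *Given a frame, a Las Vegas algorithm computes $\operatorname{adj}P$, $\Pi$ and $G$ in $\tilde O(\mathsf C+\beta^\omega m^2\delta)$ operations, and succeeds w.h.p.*

*Proof.* From $\Phi=P\Theta$ we get
$$\theta\operatorname{adj}P=\Theta\operatorname{adj}\Phi.\tag{7}$$
With Lemma 2.2, this shows that the products of the three matrices by $\det(M)$ are integral, of $x$-degree at most $\delta+\tau$. Rational reconstruction recovers them from their values at $2\delta+\tau+1$ distinct points where $\det(M)$ is nonzero. Apply Proposition 4.4 at that many random points, and return Fail if two coincide. Then proceed as follows at each point $\xi$.

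- Compute $\operatorname{adj}P(\xi,y)$ by evaluation and interpolation in $y$, in $\tilde O(\beta^{\omega+1}s)$ operations.
- The matrix $\Pi$ is determined by the first $w$ terms of $a\Theta^{-1}=a\Phi^{-1}P$ as a series in $1/y$. These depend only on the top $w$ coefficients of $a$, $\Phi$ and $P$. They cost $\tilde O(\beta^\omega w)$.
- Compute $\Theta(\xi,\eta_j)=P(\xi,\eta_j)^{-1}\Phi(\xi,\eta_j)$ for all $j$, returning Fail if some $f(\xi,\eta_j)$ is zero. Deduce $G(\xi)$. This costs $\tilde O(\beta^2s+\beta^\omega m+\beta m^2)$.

The matrices $\Phi(x,\eta_j)$ are computed once, in $\tilde O(\beta^2(k+m)\tau)$ operations. They and the top $w$ coefficients of $\Phi$ are evaluated at all points in $\tilde O(\beta^2m\delta)$ operations. Finally, there are $O(\beta^3s+m\beta w+m^2)$ reconstructions, each costing $\tilde O(\delta)$. ∎

### 5.2 Certifying the candidate

Let $B$ be the HNF basis of $\mathcal M'$. It has degree at most $\delta$, since $\det(M)G$ is polynomial. Put $\Omega=B\Pi$. By Lemmas 2.2 and 5.1, $B$ is the sought block if and only if $\Omega\Theta$ is integral. The frame lets us decide this without computing $\Theta$. Let $\chi\in\mathbb K[x]$ be the content of $f$.

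**Lemma 5.3.** *Let $\Gamma$ be a matrix over $\mathbb K(x)[y]$ with $\beta$ columns, and put $R=\Gamma\operatorname{adj}P$. Then $\Gamma\Theta$ is integral if and only if $R$ is integral and $R\Phi=0\bmod\chi$.*

*Proof.* We have $R\Phi=f\,\Gamma\Theta$, and (7) gives $\theta R=\Gamma\Theta\operatorname{adj}\Phi$. If $\Gamma\Theta$ is integral, then so is $\theta R$, hence so is $R$ by Gauss's lemma. Also $\chi$ divides $R\Phi$. Conversely, the two conditions make $(f/\chi)\Gamma\Theta$ integral. Since $f/\chi$ has content $1$, Gauss's lemma applies again. ∎

Suppose $\Gamma$ has at most $\beta$ rows, $y$-degree less than $w$, and numerator and denominator of $x$-degree $\tilde O(\delta)$. Then $R$ costs $\tilde O(\beta^\omega(\beta s+w)\delta)$. Since $\deg\chi\le\tau$, the product $R\Phi\bmod\chi$ costs $\tilde O(\beta^\omega(k+\beta s+w)\tau)$. The test thus costs $\tilde O(\mathsf C+\beta^\omega m\delta)$.

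If $m\le\beta$, we apply it to $\Omega$. If $m>\beta$, we first compress $\Omega$. Let $\mu$ be the product of $\chi$ and the denominators of $\operatorname{adj}P$ and $\Pi$. Then $\deg\mu\in\tilde O(\delta)$ and $\mu\Pi$ is integral. By Lemma 5.3 applied to $\mu I$, so is $\mu\Theta$. Put
$$\Gamma=R_1\Omega+\mu R_2,\qquad R_1\in\mathcal S^{\beta\times m},\;R_2\in\mathcal S^{\beta\times\beta}\text{ random}.$$
For an irreducible $\pi\in\mathbb K[x]$, let $\mathcal O_\pi$ be the localization of $\mathbb K[x,y]$ at $\langle\pi\rangle$. It is a discrete valuation ring.

**Lemma 5.4.** *Consider the conditions: (i) $\Gamma\Theta$ is integral; (ii) $\det\Gamma\ne0$, and $\Omega\Gamma^{-1}$ has entries in $\mathcal O_\pi$ for every irreducible $\pi$ dividing $\mu$. If both hold, then $\Omega\Theta$ is integral. If $\Omega\Theta$ is integral, then both hold w.h.p. For $m>\beta$, condition (ii) can be tested in $\tilde O(\beta^\omega m^2\delta)$ operations.*

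*Proof.* The denominator of $\Omega\Theta$ divides $\mu^2$. Under (i) and (ii), the identity $\Omega\Theta=(\Omega\Gamma^{-1})(\Gamma\Theta)$ shows that no factor of $\mu$ divides it.

Conversely, if $\Omega\Theta$ is integral, then (i) holds for all $R_1,R_2$. Also $\det\Gamma$ is a nonzero polynomial in their entries. Fix $\pi$. The rows of $\Omega$ and $\mu I$ generate a free $\mathcal O_\pi$-module of rank $\beta$, and some $\beta$ of these rows form a basis.

Express the rows of $\Gamma$ in this basis and take the determinant modulo $\pi$. This is a polynomial of degree at most $\beta$ in the entries of $R_1,R_2$, and it equals $1$ for a suitable choice of zeros and ones. So w.h.p. $\Gamma$ is itself a basis for every $\pi$ dividing $\mu$, which gives (ii).

To test (ii), compute $\det(\mu\Gamma)$ and $(\mu\Omega)\operatorname{adj}(\mu\Gamma)$, whose quotient is $\Omega\Gamma^{-1}$. They are integral, of $x$-degree $\tilde O(\beta\delta)$ and $y$-degree less than $\beta w\in O(m)$. By Kronecker substitution and evaluation, they cost $\tilde O(m\beta^{\omega-1}\cdot\beta m\delta)$. Let $\chi_1$ and $\chi_2$ be their contents. Condition (ii) holds exactly when $\chi_1\ne0$ and $\chi_1/\gcd(\chi_1,\chi_2)$ is coprime with $\mu$. ∎

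### 5.3 Main algorithm and proof of Theorem 1.1

> **Algorithm 3** HermiteBlock$(S,T,m)$
>
> 1. If $\alpha>\sqrt n$, expand $M$ and return Fail if it is singular at a random point. Otherwise, in this case, compute its HNF by [11] and return the leading block.
> 2. Set $s=\lceil(n/\alpha^2)^{1/\omega}\rceil$ and build the data of Section 2.2.
> 3. Compute a frame (Proposition 3.4).
> 4. Compute $\operatorname{adj}P$, $\Pi$ and $G$ (Lemma 5.2).
> 5. Compute the HNF basis $B$ of $\mathcal M'$ by (T3), and $\Omega=B\Pi$.
> 6. If $m\le\beta$, apply the test of Lemma 5.3 to $\Omega$. Otherwise test the conditions of Lemma 5.4.
> 7. Return $B$ if the tests succeed. Return Fail if they do not, or if any earlier call failed.

*Probability.* For nonsingular $M$, every step succeeds w.h.p., and w.h.p. $\mathcal M'=\mathcal M$. The failure probability is thus at most $(2nd)^{O(1)}/\#\mathcal S$, which is at most $1/2$ for a suitable $c$.

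*Correctness.* If $M$ is singular, the algorithm fails in Step 1, or in the first step of Algorithm 1 by Lemma 2.1. Otherwise, Steps 3 and 4 either fail or give exact results. Lemma 5.1 gives $\mathcal M\subseteq\mathcal M'$ for all random choices. If Step 6 succeeds, then $B\Pi\Theta$ is integral, so $\mathcal M'\subseteq\mathcal M$ by Lemma 2.2. Hence $B$ is the HNF basis of $\mathcal M$.

*Complexity bound.* If $\alpha>\sqrt n$, Step 1 costs $\tilde O(n^\omega d)$. This is within (2), whose first term is then at least $n^{(\omega+3)/2}d$.

Otherwise put $r=n/\alpha^2\ge1$, and note that $1\le s\le k$. Step 2 costs $\tilde O(\alpha^2nd)$. Step 5 costs $\tilde O((m^\omega+\beta m^{\omega-1})\delta)$, because $\Pi$ has $\beta w\in O(m+\beta)$ columns of $y$-coefficients. With the bounds above for the other steps, the total is
$$\tilde O\big(\mathsf C+(\beta^\omega m^2+m^\omega)\,\delta\big).$$
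Each of $k/s$, $s^{\omega-1}$ and $\beta s$ is in $O(\alpha r^{1-1/\omega})$. Therefore
$$\mathsf C\in O(\alpha^{\omega+1}r^{1-1/\omega}nd)=O(\alpha^{\omega-1+2/\omega}n^{2-1/\omega}d),$$
which gives (2). ∎

## 6 The largest invariant factor; proof of Theorem 1.2

The largest invariant factor $h$ of $M$ is the denominator of $M^{-1}$. Draw a row vector $v=(1,v_1,\dots,v_{n-1})$ with the $v_i$ in $\mathcal S$.

For each irreducible factor $\pi$ of $h$, some column of $hM^{-1}$ is nonzero modulo $\pi$. Its product with $v$ is a nonzero polynomial of degree at most $1$ in the $v_i$. So w.h.p. the denominator of $vM^{-1}$ is $h$.

Let $V$ be the identity matrix with its first row replaced by $v$. Then
$$MV^{-1}=M-M_{*0}\,(0,v_1,\dots,v_{n-1}).$$
This matrix has generators with $\alpha+2$ columns and degree at most $2d$, computable in $\tilde O(\alpha nd)$ operations. The first row of its inverse is $vM^{-1}$. The top left entry of its HNF is therefore the denominator of $vM^{-1}$.

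Apply Algorithm 3 with $m=1$; if $\alpha+2>n$, its first step still applies. The first term of (2) dominates, and the success probability is at least $1/2$ after increasing $c$.

Finally, let $W$ be a Toeplitz-like matrix over $\mathbb K$ of bounded displacement rank. Reversing the rows of $xI-W$ gives a matrix with generators of bounded length and degree $1$ for our operator [15]. Its largest invariant factor is the minimal polynomial of $W$. ∎
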